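\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}

\title{Why Is Variational Monte Carlo Heavy-tailed?\\[0.2em]
\large Short Proofs of the Moment Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Monte Carlo (VMC) estimates the energy of a trial wave function, and its gradient, by sampling. Grohs and Nobile proved that for Slater--Jastrow wave functions over a sufficiently large basis of Slater-type orbitals, the energy estimator generically has no third moment and the gradient estimator has no moment of order $3/2$. We give a short proof of this theorem. It consists of a common shift of the orbital exponents and an application of the inverse function theorem at a point where two electrons meet. The argument removes the lower bound on the number of radial basis functions and shows that the exceptional parameters form a null set. We also derive their complementary theorem, on moments of order below $5/4$, from an elementary inequality in one variable. This needs neither analyticity nor compact support.
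\end{abstract}

\section{Introduction}

\subsection{Motivation}
Let $\cH=-\Delta+\cV$ be a Hamiltonian and $(\psi_\theta)$ a family of real trial functions. VMC minimizes the Rayleigh quotient $\langle\cH\psi_\theta,\psi_\theta\rangle/\|\psi_\theta\|_{L^2}^2$ using samples of
\begin{equation}\label{eq:rv}
E_\theta:=\frac{\cH\psi_\theta(X_\theta)}{\psi_\theta(X_\theta)},\qquad
W_\theta:=\frac{\nabla_\theta\psi_\theta(X_\theta)}{\psi_\theta(X_\theta)},\qquad
Z_\theta:=E_\theta W_\theta-\E[E_\theta]\,\E[W_\theta],
\end{equation}
where $X_\theta$ has density $\psi_\theta^2/\|\psi_\theta\|_{L^2}^2$. The quotient equals $\E[E_\theta]$ and its gradient equals $2\E[Z_\theta]$. Convergence guarantees such as \cite{ADGL} require moment bounds on these estimators, and the zeros of $\psi_\theta$ put such bounds in doubt.

A single simple zero at which neither $\Delta\psi_\theta$ nor $\nabla_\theta\psi_\theta$ vanishes is enough to produce heavy tails. The difficulty is to show that a given finite-dimensional ansatz has such a zero for most parameters. Grohs and Nobile \cite{GN} did this for the Slater--Jastrow ansatz. Our aim is to reach their conclusion by a simpler route.

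\subsection{Contributions}

\subsubsection{Non-Existence of Moments}
Consider $N$ electrons and orbitals built from angular momenta $0,\dots,L$, from $K$ radial powers and from $I$ variable exponents. The main theorem of \cite{GN} (Theorem 2.4 there) states that if $L\ge1$ and $KI\ge3N-3$, then
\begin{equation}\label{eq:heavy}
\E\big[|E_\theta|^3\big]=\infty\quad\text{and}\quad\E\big[|Z_\theta|^{3/2}\big]=\infty
\end{equation}
on a dense open set of parameters. We prove it in the following stronger form.

\begin{theorem}[Informal Version of Theorem \ref{thm:main}]
If $L\ge1$, then for all $N$, $K$ and $I$, any number of determinants and any Jastrow factor, \eqref{eq:heavy} holds on an open set of parameters of full Lebesgue measure.
\end{theorem}

The proof in \cite{GN} constructs a perturbation of one orbital with prescribed values, gradients and Laplacians at $N$ points. It uses extended Chebyshev systems, a lift of Hermite interpolation to $\R^3$, a topological argument placing a zero where that lift is available, and an expansion of the Laplacian of the perturbed wave function \cite[Lemmas 2.8--2.11]{GN}. The interpolation is the source of the condition $KI\ge3N-3$. We replace these four steps by two observations.
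\begin{enumerate}
\item Adding $t$ to every exponent multiplies $\psi_\theta$ by $e^{-t\sum_j|x_j|}$. The zeros stay in place, and the Laplacian at a zero picks up a multiple of the radial derivative. This removes the Laplacian and the Jastrow factor from the problem.
\item It remains to make one antisymmetric function vanish while two others do not. All three vanish when $x_1=x_2$, and $x_1$ has three coordinates. By the inverse function theorem, it suffices that one $3\times3$ Jacobian be nonzero. The Jacobian is analytic in $\theta$, so one example settles the matter.
\end{enumerate}

\subsubsection{Existence of Moments}
In the opposite direction, \cite[Theorem 3.2]{GN} gives uniform bounds on the moments of $Z_\theta$ of order $p<5/4$ for real-analytic families multiplied by a compactly supported cutoff. That proof applies Weierstrass preparation in every coordinate of a suitably rotated frame. We show that Taylor's formula is enough.

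\begin{theorem}[Informal Version of Theorem \ref{thm:exist}]
Suppose that $\psi_\theta$, its spatial derivatives up to order four and $\nabla_\theta\psi_\theta$ decay exponentially, uniformly in $\theta$, and that $\|\psi_\theta\|_{L^2}$ is bounded below. Then $\sup_\theta\E[|Z_\theta|^p]<\infty$ for every $0<p<5/4$.
\end{theorem}

\begin{remark}
This covers zeros of infinite order and functions of unbounded support, both left open in \cite[Remarks 1.7 and 1.9]{GN}. It does not cover cusps. We do not revisit the clipped optimization method of \cite[Section 4]{GN}.
\end{remark}

\subsection{Related Work}
Trail \cite{Trail} derived the heavy tails of the local energy from expansions near its singularities. The infinite variance of derivative estimators at the nodes, and remedies for it, are discussed in \cite{AS,PW}. The closest work is \cite{GN}, which contains the only earlier proof of genericity that we know of. We take from it the setting and the first step: Lemma \ref{lem:zero} below is essentially \cite[Lemmas 2.5 and 2.6]{GN}, and we reprove it. That paper also uses antisymmetry to produce zeros, and analyticity in $\theta$ to discard degenerate orbitals. That fermionic nodal sets pass through the coincidence sets $\{x_i=x_j\}$ is classical; see Ceperley \cite{Cep}. To our knowledge, the use of the exponent shift and of the Jacobian at a coincidence point is new.

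Section \ref{sec:exist} combines two known ideas, both proved where they are used. One is the sublevel set estimate of van der Corput type (see \cite{CCW}). The other is the Taylor argument behind Glaeser's inequality \cite{Gla}. Ghisi and Gobbino \cite{GG} proved related integrability results for a first derivative divided by a power of the function.

\subsection{Notation}
Configurations are written $\bx=(x_1,\dots,x_N)\in\R^{3N}$. A single point of $\R^3$ is written $x=(\xi,\eta,\zeta)$, with $r=|x|$. The Slater determinant of $h_1,\dots,h_N$ is $|h_1,\dots,h_N\rangle(\bx):=\det(h_a(x_j))_{j,a=1}^N$. Without a subscript, $\nabla$ and $\Delta$ act on the spatial variables. The Lebesgue measure of a set $T$ is $|T|$, and ``null'' and ``almost every'' refer to this measure.

\subsection{Outline}
Section \ref{sec:nonexist} proves the main theorem. Section \ref{sec:exist}, whose proof is independent of it, treats the existence of moments.

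\section{Non-existence of Moments for the Slater--Jastrow Ansatz}\label{sec:nonexist}

\subsection{Formulation of the Main Result}
We work in the framework of \cite[Settings 2.1--2.3]{GN}.

\begin{setting}[Hamiltonian]\label{set:H}
Let $\Omega\subset\R^d$ be open and $\cV\in L^1_{\mathrm{loc}}(\Omega)$, and suppose that $\cH=-\Delta+\cV$ is bounded from $H^2(\Omega)$ to $L^2(\Omega)$. The random variables \eqref{eq:rv} are defined whenever $\psi_\theta\in H^2(\Omega)\setminus\{0\}$ and $\nabla_\theta\psi_\theta\in L^2(\Omega)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:center}
|Z_\theta-E_\theta W_\theta|=\big|\E[E_\theta]\,\E[W_\theta]\big|
\le\frac{\|\cH\psi_\theta\|_{L^2}\|\nabla_\theta\psi_\theta\|_{L^2}}{\|\psi_\theta\|_{L^2}^2}<\infty .
\end{equation}
\end{setting}

\begin{setting}[Slater--Jastrow Ansatz]\label{set:SJ}
Assume Setting \ref{set:H} with $\Omega=\R^{3N}$. Let $S\subset\R^3$ be a finite set containing the origin and the nuclei. Let $\Sigma$ be the set of configurations in which two electrons coincide or some electron lies in $S$. Assume that $\cV$ is continuous outside $\Sigma$.

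Fix integers $N,B,K,I\ge1$ and $L\ge0$, and let $Y_{l,m}$ be the real spherical harmonics. For $1\le a\le N$ and $1\le b\le B$ define the orbital
\[
h_a^b(x):=\sum_{i=1}^I\sum_{k=0}^{K-1}\sum_{l=0}^L\sum_{m=-l}^l
c^b_{a,l,m,k,i}\;Y_{l,m}(x/r)\,r^{l+k}\,e^{-\alpha^b_{a,i}r}.
\]
Let $\R^J\ni\beta\mapsto\cJ_\beta\in C^2(\R^{3N}\setminus\Sigma)$ be a smooth family of positive symmetric functions. For $\theta=(\beta,\alpha,c)\in\R^P$ put
\[
D_\theta:=\sum_{b=1}^B|h_1^b,\dots,h_N^b\rangle,\qquad \psi_\theta:=\cJ_\beta D_\theta .
\]
The parameter set $\Theta\subset\R^P$ consists of those $\theta$ whose exponents $\alpha^b_{a,i}$ are all nonnegative. As in \cite{GN}, the model is assumed to satisfy $\psi_\theta\in H^2$ and $\nabla_\theta\psi_\theta\in L^2$. We need this only in the interior of $\Theta$, and only to give \eqref{eq:rv} a meaning.
\end{setting}

\begin{theorem}\label{thm:main}
Assume Setting \ref{set:SJ} with $L\ge1$. Then
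\[
\Big\{\theta\in\Theta:\ \E\big[|E_\theta|^3\big]=\infty\ \text{ and }\ \E\big[|Z_\theta|^{3/2}\big]=\infty\Big\}
\]
contains an open set whose complement in $\Theta$ is null. In particular, it contains a dense open subset of $\Theta$.
\end{theorem}

\begin{remark}
The hypothesis $L\ge1$ cannot be dropped. For $L=0$, $N=B=K=I=1$ and $\cJ_\beta\equiv1$, the wave function is a multiple of $e^{-\alpha r}$. Then $W_\theta$ has all moments and $E_\theta$ has a second moment, so $\E[|Z_\theta|^{3/2}]<\infty$ by H\"older's inequality.
\end{remark}

\subsection{Proof of the Main Result}
Apart from calculus and Fubini's theorem we use one standard fact: a real-analytic function on $\R^P$ that is not identically zero is nonzero almost everywhere (see \cite{Mit}).

Let $\cO$ be the set of $\theta\in\R^P$ for which some $\bx\notin\Sigma$ satisfies
\begin{equation}\label{eq:O}
\psi_\theta(\bx)=0,\qquad\nabla\psi_\theta(\bx)\ne0,\qquad\nabla_c\psi_\theta(\bx)\ne0,\qquad\Delta\psi_\theta(\bx)\ne0 .
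\end{equation}

\begin{lemma}\label{lem:zero}
The set $\cO$ is open, and \eqref{eq:heavy} holds for every $\theta\in\cO$ in the interior of $\Theta$.
\end{lemma}

\begin{proof}
A point $\bx$ as in \eqref{eq:O} is a zero of $D_\theta$ with $\nabla D_\theta(\bx)\neq0$. By the implicit function theorem, it continues to a zero that depends continuously on the parameter. The other three conditions persist by continuity, so $\cO$ is open.

Since $\cH\psi_\theta(\bx)=-\Delta\psi_\theta(\bx)\ne0$, there is $\delta>0$ such that $|\cH\psi_\theta|\ge\delta$ and $|\nabla_\theta\psi_\theta|\ge|\nabla_c\psi_\theta|\ge\delta$ on a neighborhood $U$ of $\bx$. Therefore $\E[|E_\theta|^3]$ and $\E[|E_\theta W_\theta|^{3/2}]$ are both at least
\[
\frac{\delta^3}{\|\psi_\theta\|_{L^2}^2}\int_{U\cap\{\psi_\theta\ne0\}}\frac1{|\psi_\theta|}.
\]
This integral diverges, because $\psi_\theta$ can be taken as one of the local coordinates at $\bx$ and $\int_0^1dt/t=\infty$. By \eqref{eq:center}, $\E[|Z_\theta|^{3/2}]=\infty$ as well.
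\end{proof}

We next dispose of the Laplacian and the Jastrow factor. Put
\[
\rho(\bx):=\sum_{j=1}^N|x_j|,\qquad \cR:=\nabla\rho\cdot\nabla=\sum_{j=1}^N\frac{x_j}{|x_j|}\cdot\nabla_{x_j}.
\]
Let $\be\in\R^P$ have entry $1$ at every exponent and $0$ elsewhere.

\begin{lemma}\label{lem:shift}
Let $\theta\in\R^P$ and suppose that some $\bx\notin\Sigma$ satisfies
\begin{equation}\label{eq:first}
D_\theta(\bx)=0,\qquad\cR D_\theta(\bx)\ne0,\qquad\nabla_cD_\theta(\bx)\ne0 .
\end{equation}
Then $\theta+t\be\in\cO$ for all but at most one $t\in\R$.
\end{lemma}

\begin{proof}
The shift multiplies the $j$-th row of each determinant by $e^{-t|x_j|}$. Thus $\psi_{\theta+t\be}=e^{-t\rho}\psi_\theta=e^{-t\rho}\cJ_\beta D_\theta$. The factor $e^{-t\rho}\cJ_\beta$ is positive and independent of $c$, so the first three conditions in \eqref{eq:O} hold at $\bx$ for every $t$. Since $D_\theta(\bx)=0$, the product rule gives
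\[
\Delta\psi_{\theta+t\be}(\bx)=e^{-t\rho(\bx)}\big(\Delta\psi_\theta(\bx)-2t\,\cJ_\beta(\bx)\,\cR D_\theta(\bx)\big),
\]
which vanishes for exactly one $t$.
\end{proof}

The last lemma finds a zero of this kind next to a collision of two electrons.

\begin{lemma}\label{lem:collision}
If $L\ge1$, then for almost every $\theta\in\R^P$ some $\bx\notin\Sigma$ satisfies \eqref{eq:first}.
\end{lemma}

\begin{proof}[Proof for $N\ge2$]
The functions $rY_{1,m}(x/r)$ span the linear forms on $\R^3$. Hence
\[
\dot D_\theta:=|\eta\,e^{-\alpha^1_{1,1}r},h_2^1,\dots,h_N^1\rangle
\]
is a directional derivative of $D_\theta$ with respect to $c$. Fix points $y_2=(1,0,z_2)$ and $y_j=(0,0,z_j)$, $3\le j\le N$, outside $S$, with all $z_j>0$ and with pairwise distinct norms $r_2,\dots,r_N$. Consider the smooth map
\[
F_\theta:\R^3\setminus\{0\}\to\R^3,\qquad
F_\theta(x):=\big(D_\theta,\ \cR D_\theta,\ \dot D_\theta\big)(x,y_2,\dots,y_N).
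\]
The operator $\cR$ commutes with permutations of the electrons, so all three functions are antisymmetric and $F_\theta(y_2)=0$.

Suppose that $\Phi(\theta):=\det F_\theta'(y_2)\ne0$. By the inverse function theorem, there are points $x$ arbitrarily close to $y_2$ with $F_\theta(x)=(0,\varepsilon,\varepsilon)$ for some $\varepsilon>0$. Such a point differs from $y_2$. If it is close enough to $y_2$, then $(x,y_2,\dots,y_N)$ lies outside $\Sigma$ and satisfies \eqref{eq:first}.

The function $\Phi$ is real-analytic on $\R^P$, so it remains to find one $\theta$ with $\Phi(\theta)\ne0$. Take
\[
D_\theta=|\xi,e^{-2r},\dots,e^{-Nr}\rangle,
\]
with $\alpha^1_{1,1}=0$ and all other determinants equal to zero. Applying $\cR$ to a Slater determinant differentiates one orbital at a time with respect to $r$. With $\sigma:=2+\dots+N$, we get
\[
\cR D_\theta=|\xi/r,e^{-2r},\dots,e^{-Nr}\rangle-\sigma D_\theta,\qquad
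\dot D_\theta=|\eta,e^{-2r},\dots,e^{-Nr}\rangle .
\]
The minor $|e^{-2r},\dots,e^{-Nr}\rangle(x,y_3,\dots,y_N)$ depends only on $r=|x|$; call it $v(r)$. The number $v_0:=v(r_2)$ is nonzero, being a nonzero multiple of the Vandermonde determinant of $e^{-r_2},\dots,e^{-r_N}$. Since $\xi$ and $\eta$ vanish at $y_3,\dots,y_N$, expansion along the first column gives the components of $F_\theta$:
\[
F_1=v_0\,\xi-v(r),\qquad F_2=v_0\,\frac{\xi}{r}-\frac{v(r)}{r_2}-\sigma F_1,\qquad F_3=v_0\,\eta .
\]
Their differentials at $y_2$ are
\[
dF_1=v_0\,d\xi-v'(r_2)\,dr,\qquad
dF_2=\Big(\frac1{r_2}-\sigma\Big)dF_1-\frac{v_0}{r_2^2}\,dr,\qquad
dF_3=v_0\,d\eta .
\]
They span the same space as $d\xi$, $dr$ and $d\eta$, which are independent because $z_2\ne0$. Hence $\Phi(\theta)\ne0$.
\end{proof}

The statement of \cite[Theorem 2.4]{GN} also allows a single electron, although the proof there uses two. In this case a zero comes from a sign change along a ray.

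\begin{proof}[Proof for $N=1$]
Fix a countable dense set of unit vectors $\omega$ whose rays $\{r\omega:r>0\}$ miss $S$. For almost every $\theta$, the exponents are distinct, all coefficients are nonzero, and $D_\theta(0)\ne0$. If $\alpha_*$ is the smallest exponent, then
\[
r^{1-K-L}e^{\alpha_*r}D_\theta(r\omega)\to Y(\omega)\qquad(r\to\infty),
\]
where $Y$ is a nonzero spherical harmonic of degree $L\ge1$. It has mean zero and so takes both signs. Thus $D_\theta$ changes sign, and has a zero, on one of the fixed rays.

Single out one term with $l=k=0$ and write $D_\theta=c_0Y_{0,0}e^{-\alpha_0r}+g$, with $g$ independent of $c_0$. Then $\partial_{c_0}D_\theta$ vanishes nowhere. If $D_\theta=\cR D_\theta=0$ somewhere on the ray through $\omega$, then $c_0Y_{0,0}$ is a critical value of $r\mapsto-e^{\alpha_0r}g(r\omega)$. This analytic function of one variable has at most countably many critical values. By Fubini's theorem, the ($\sigma$-compact) set of $\theta$ for which this happens on some fixed ray is null. For almost every $\theta$, the zero found above therefore satisfies \eqref{eq:first}.
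\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:shift} and \ref{lem:collision}, for almost every $\theta$ there is at most one $t$ with $\theta+t\be\notin\cO$. Translation invariance and Fubini's theorem give
\[
|\R^P\setminus\cO|=\int_0^1\big|\{\theta:\theta+t\be\notin\cO\}\big|\,dt
=\int_{\R^P}\big|\{t\in[0,1]:\theta+t\be\notin\cO\}\big|\,d\theta=0 .
\]
By Lemma \ref{lem:zero}, the intersection of $\cO$ with the interior of $\Theta$ has the required properties.
\end{proof}

\section{Existence of Moments}\label{sec:exist}

\subsection{Formulation of the Main Result}

\begin{theorem}\label{thm:exist}
Assume Setting \ref{set:H}. Let $M>0$ and $w(\bx):=M\exp(-\sqrt{1+|\bx|^2}/M)$. Let $Q$ be a set of parameters such that, for each $\theta\in Q$, the function $\psi_\theta$ has an extension in $C^4(\R^d)$ and
\[
\max_{|\gamma|\le4}|\partial^\gamma\psi_\theta|\le w\ \text{ on }\R^d,\qquad
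|\nabla_\theta\psi_\theta|\le w\ \text{ on }\Omega,\qquad
\|\psi_\theta\|_{L^2(\Omega)}\ge1/M .
\]
Then $\sup_{\theta\in Q}\E[|Z_\theta|^p]<\infty$ for every $0<p<5/4$.
\end{theorem}

The following consequence contains \cite[Theorem 3.2]{GN}, where $\varphi$ is real-analytic. The condition $\psi_\theta\not\equiv0$ is needed for $Z_\theta$ to be defined.

\begin{corollary}\label{cor:exist}
Assume Setting \ref{set:H}. Let $\mathcal P\subset\R^P$ be open, $Q\subset\mathcal P$ compact, $\varphi\in C^4(\mathcal P\times\Omega)$ and $\chi\in C_c^\infty(\Omega)$. Suppose that $\psi_\theta:=\chi\,\varphi(\theta,\cdot)\not\equiv0$ for all $\theta\in Q$. Then $\sup_{\theta\in Q}\E[|Z_\theta|^p]<\infty$ for every $0<p<5/4$.
\end{corollary}

\begin{proof}
Extend $\psi_\theta$ by zero. The derivatives in Theorem \ref{thm:exist} are bounded on the compact set $Q\times\operatorname{supp}\chi$, and $\|\psi_\theta\|_{L^2}$ is continuous and positive on $Q$. So the theorem applies with $M$ large.
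\end{proof}

\subsection{Proof of the Main Result}
The theorem reduces to an inequality on the real line.

\begin{lemma}\label{lem:line}
Let $1<p<5/4$ and $M>0$. There is a constant $C$, depending only on $p$ and $M$, such that every real $f\in C^4(\R)$ with $|f^{(4)}|\le M$ satisfies
\[
\int_{\{f\ne0\}}|f''|^p\,|f|^{2-2p}\le C\int_\R|f''|^{4-3p}.
\]
\end{lemma}

\begin{proof}
Put $s:=2p-2\in(0,1/2)$ and $q:=p-2s=4-3p>0$. We may assume that the right-hand side is finite. Fix $\delta>0$, and let $T$ be a component of $\{|f''|>\delta/2\}$ that contains a point $t_0$ with $|f''(t_0)|\ge\delta$. It is a bounded interval.

First, $T$ is not too short. Replacing $f(t)$ by $\pm f(\pm t)$, assume that $f''(t_0)\ge\delta$ and $f'''(t_0)\ge0$. Taylor's formula gives $f''(t_0+h)\ge\delta-Mh^2/2$ for $h\ge0$, so $|T|\ge\sqrt{\delta/M}$.

Second, $f$ is rarely small on $T$. Let $\varepsilon>0$. Since $f''>\delta/2$ on $T$, the part of $T$ where $|f'|\le\sqrt{\varepsilon\delta}$ is an interval of length at most $4\sqrt{\varepsilon/\delta}$. At most two intervals remain. On each of them $f$ is monotone with $|f'|>\sqrt{\varepsilon\delta}$, so $|f|\le\varepsilon$ on a length of at most $2\sqrt{\varepsilon/\delta}$. With $\varepsilon_0:=\delta^2/(64M)$, we obtain
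\[
\big|\{t\in T:|f(t)|\le\varepsilon\}\big|\le8\sqrt{\varepsilon/\delta}\le|T|\sqrt{\varepsilon/\varepsilon_0}.
\]
Because $s<1/2$, it follows that
\[
\int_T|f|^{-s}\le|T|\int_0^\infty s\,\varepsilon^{-s-1}\min\big\{1,\sqrt{\varepsilon/\varepsilon_0}\big\}\,d\varepsilon
=\frac{(64M)^s}{1-2s}\,\delta^{-2s}\,|T| .
\]
The intervals $T$ are disjoint and cover $\{|f''|\ge\delta\}$. Hence
\[
\int_{\{\delta\le|f''|<2\delta\}}|f''|^p|f|^{-s}\le\frac{2^p(64M)^s}{1-2s}\,\delta^{q}\,\big|\{|f''|>\delta/2\}\big| .
\]
Sum over $\delta\in\{2^k:k\in\mathbb Z\}$. At each point $t$, the sum of $\delta^q$ over those $\delta<2|f''(t)|$ is at most $(2|f''(t)|)^q/(1-2^{-q})$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
It suffices to treat $1<p<5/4$. Below, $C$ denotes constants independent of $\theta\in Q$. The right-hand side of \eqref{eq:center} is bounded on $Q$, so we only have to estimate
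\begin{align*}
\E\big[|E_\theta W_\theta|^p\big]
&=\|\psi_\theta\|_{L^2}^{-2}\int_{\Omega\cap\{\psi_\theta\ne0\}}|\cH\psi_\theta|^p\,|\nabla_\theta\psi_\theta|^p\,|\psi_\theta|^{2-2p}\\
&\le C\sum_{i=1}^d\int_{\{\psi_\theta\ne0\}}|\partial_i^2\psi_\theta|^p\,|\psi_\theta|^{2-2p}+C\int_\Omega|\cV|^pw^2 .
\end{align*}
Apply Lemma \ref{lem:line} on every line parallel to the $i$-th axis and integrate over these lines. This bounds the $i$-th term by $C\int_{\R^d}w^{4-3p}<\infty$. For the last term, $w\in H^2(\Omega)$ implies $\cV w=\cH w+\Delta w\in L^2(\Omega)$. Since $|\cV|^p\le1+\cV^2$, that term is finite too.
\end{proof}

\section{Conclusion}
Generic heavy tails for the Slater--Jastrow ansatz do not depend on a large basis. Antisymmetry, $s$- and $p$-orbitals, and the freedom to shift the exponents already force them for almost every parameter. In the other direction, four spatial derivatives and exponential decay guarantee the moments of the gradient estimator of order below $5/4$, whatever the nodal set looks like. Extending the first result to backflow and neural network ans\"atze, and the second to wave functions with cusps, are questions from \cite{GN} that we have not addressed.

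\end{document}
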